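\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\lcp}{\mathrm{LCP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cand}{\mathcal{C}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lem}[definition]{Lemma}
\newtheorem{thm}[definition]{Theorem}

\title{An Elementary Proof that the Hessenberg P-Matrix Linear
  Complementarity Problem Is Solvable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  G\"artner and Sprecher showed that $\binom{n+1}{2}$ basis tests
  suffice to solve a linear complementarity problem with an $n\times n$
  Hessenberg P-matrix. We derive this from the definition of a
  P-matrix by a single induction, with no existence or uniqueness
  theorem and no perturbation. A refinement lowers the number of tests
  to $2n-1$.
\end{abstract}

\section{Introduction}
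Let $M=(m_{ij})\in\R^{n\times n}$ and $q\in\R^n$, and write $w=q+Mz$.
A vector $z\in\R^n$ solves the \emph{linear complementarity problem}
$\lcp(M,q)$ if it satisfies the $n$ conditions
\begin{equation}\label{eq:lcp}
\min(z_i,w_i)=0,\qquad i\in[n]:=\{1,\ldots,n\}.
\end{equation}
Deciding solvability is NP-complete~\cite{Chung}. For a
\emph{P-matrix}, one whose principal minors are all positive, a theorem
of Samelson, Thrall and Wesler guarantees exactly one
solution~\cite{STW}, but gives no efficient way to find it.

We call $M$ \emph{lower Hessenberg} if $m_{ij}=0$ whenever $j>i+1$;
tridiagonal matrices are a special case. G\"artner and
Sprecher~\cite{GS} solve the problem for lower Hessenberg P-matrices
with $\binom{n+1}{2}$ basis tests. Their proof cuts an optimal basis at
its last missing index and identifies the part before the cut with the
optimal basis of a subproblem. For this, optimal bases must exist and
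be unique. That takes the theorem of~\cite{STW}, a symbolic
perturbation of $q$, a lemma leading from unique solutions to unique
bases, and the fact that subproblems stay nondegenerate.

The proof in this note needs none of these. We eliminate all variables
but the last, and what remains is to find where an increasing function
of one variable reaches a given level. The argument consists of
Lemma~\ref{lem:step} and the count in Theorem~\ref{thm:main}. Its only
tool is Schur's determinant formula, and it applies unchanged to
degenerate problems. Section~\ref{sec:linear}, which is not needed for
that theorem, uses the same function to reduce the number of tests to
$2n-1$.

The candidate bases that we arrive at, and the count in
Theorem~\ref{thm:main}, are those of~\cite{GS}; what differs is the
proof that they suffice. Working through leading subproblems is also
the plan of Van der Heyden's algorithm~\cite{VdH}, and the monotonicity
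we use is the classical fact behind principal pivoting~\cite{CD}. The
idea of passing monotone piecewise linear functions along a chain,
while charging deleted pieces to their creation, is taken from
algorithms for total variation denoising~\cite{Johnson,KPR}.

Throughout, $M$ is a lower Hessenberg P-matrix and $q$ is arbitrary.

\section{Optimal bases}
Index sets in subscripts select subvectors and submatrices, and the
empty matrix has determinant $1$. A \emph{basis} is a set
$B\subseteq[n]$. Its equations
\begin{equation}\label{eq:basis}
w_i=0\quad(i\in B),\qquad z_i=0\quad(i\notin B)
\end{equation}
determine $z$, with $z_B=-M_{BB}^{-1}q_B$. The basis is \emph{optimal}
if this $z$ solves (\ref{eq:lcp}), that is, if $z,w\geq0$. Checking
this is a \emph{basis test}. As in~\cite{GS}, we apply these notions to
subproblems as well.

\section{Parametric subproblems}\label{sec:sub}
For $k\in[n]$ and $u\in\R$, let
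\[
P_k(u):=\lcp\bigl(M_{[k][k]},\,q_{[k]}-ue_k\bigr),
\]
where $e_k$ is the last unit vector of $\R^k$. We want to solve
$P_n(0)$. Let $P_0(u)$ be the empty problem, whose only solution is the
empty vector, with optimal basis $\emptyset$.

Put $c_k:=-m_{k,k+1}$ for $0<k<n$, and $c_0:=c_n:=0$. The Hessenberg
form says that $m_{ik}=0$ for $i<k-1$, and we use it as follows.
\begin{itemize}
\item[($*$)] When $z_k=t$ is fixed, the first $k-1$ conditions of
  $P_k(u)$ form the problem $P_{k-1}(c_{k-1}t)$, whatever $u$ is.
\end{itemize}

\begin{definition}
  A family $\Cand$ of subsets of $[k]$ is \emph{$k$-complete} if, for
  every $u\in\R$, the problem $P_k(u)$ has exactly one solution and has
  an optimal basis in $\Cand$.
\end{definition}

\section{The elimination step}
Each new variable costs only one more basis.

\begin{lem}\label{lem:step}
  Let $k\in[n]$, let $\Cand$ be $(k-1)$-complete, and let $A$ be any
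  optimal basis of $P_{k-1}(0)$. Then
  \[
  \{A\}\cup\{B\cup\{k\}:B\in\Cand\}
  \]
  is $k$-complete.
\end{lem}

\begin{proof}
  By ($*$), for each $t\geq0$ exactly one vector $z(t)\in\R^k$ with
  last coordinate $t$ satisfies the first $k-1$ conditions of $P_k(u)$.
  Put $g(t):=q_k+\sum_{j\leq k}m_{kj}z_j(t)$. The solutions of $P_k(u)$
  are then the vectors $z(t)$ with
  \begin{equation}\label{eq:scalar}
  \min(t,\,g(t)-u)=0.
  \end{equation}

  For $B\subseteq[k-1]$, let $I_B$ be the set of $t\geq0$ for which $B$
  is optimal for $P_{k-1}(c_{k-1}t)$. In that problem,
  equations~(\ref{eq:basis}) give
  \[
  z_B=-M_{BB}^{-1}(q_B+tM_{Bk}).
  \]
  This is affine in $t$, so the sign conditions make $I_B$ a closed
  interval, possibly empty or unbounded. On $I_B$ the formula describes
  $z(t)$, so $g$ is affine there. By Schur's formula, its slope is
  \[
  m_{kk}-M_{kB}M_{BB}^{-1}M_{Bk}=\frac{\det M_{KK}}{\det M_{BB}}>0,
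  \]
  where $K=B\cup\{k\}$. The finitely many closed intervals $I_B$,
  $B\in\Cand$, cover $[0,\infty)$. Hence $g$ is continuous, strictly
  increasing and unbounded.

  It follows that (\ref{eq:scalar}) has exactly one solution $t$. If
  $u\leq g(0)$, it is $t=0$; then $z_k=0$, and $A$ is optimal. If
  $u>g(0)$, it is $t=g^{-1}(u)$; then $w_k=0$, and $B\cup\{k\}$ is
  optimal for any $B\in\Cand$ with $t\in I_B$.
\end{proof}

\section{Polynomial-time algorithm}
We can now prove Theorem~5.1 of~\cite{GS}.

\begin{thm}\label{thm:main}
  For every lower Hessenberg P-matrix $M\in\R^{n\times n}$ and every
  $q\in\R^n$, the problem $\lcp(M,q)$ has exactly one solution, and
  $\binom{n+1}{2}$ basis tests suffice to find an optimal basis.
\end{thm}

\begin{proof}
  Start with the $0$-complete family $\{\emptyset\}$ and $A=\emptyset$.
  For $k=1,\ldots,n$, Lemma~\ref{lem:step} provides a $k$-complete
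  family with $k+1$ members. Test $k$ of them on $P_k(0)$. As the next
  $A$, take one that passes, or the untested member if none does. The
  final $A$ is optimal for $P_n(0)$, and we have made $1+\cdots+n$
  tests.
\end{proof}

If two bases are optimal, they describe the same solution, so
$z_i=w_i=0$ at every index where they differ. This cannot happen under
the nondegeneracy assumption of~\cite{GS}, and our output is then
\emph{the} optimal basis.

A test solves one linear system whose coefficients are entries of the
input. For rational data, the algorithm therefore runs in polynomial
time. An upper Hessenberg problem ($M^T$ lower Hessenberg) becomes a
lower Hessenberg one when the order of the indices is reversed.

\section{A linear number of tests}\label{sec:linear}
Since $g$ is increasing, the candidates come in a natural order. If we
test them from the correct end, those that fail are never needed again.
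Start with the list $L=(\emptyset)$, and do the following in rounds
$k=1,\ldots,n$.
\begin{enumerate}
\item Replace $L=(B_1,\ldots,B_r)$ by
  \[(B_1,\;B_1\cup\{k\},\;\ldots,\;B_r\cup\{k\}).\]
\item If $c_k<0$, reverse $L$.
\item While $L$ has more than one entry and its first entry fails the
  basis test on $P_k(0)$, delete that entry.
\item If $c_k=0$, keep only the first entry.
\end{enumerate}

\begin{thm}\label{thm:linear}
  This procedure makes at most $2n-1$ basis tests, and the single entry
  of the final list is an optimal basis of $\lcp(M,q)$.
\end{thm}

\begin{proof}
  Say that a sequence of nonempty closed intervals \emph{tiles} its
  union if each begins where the previous one ends; single points are
  allowed. We claim that after round $k$ the sets
  \[
  \{t\geq0: B\text{ is optimal for }P_k(c_kt)\},\qquad B\in L,
  \]
  taken in list order, tile $[0,\infty)$. This is clear for $k=0$, and
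  for $k=n$ it shows that the output is correct.

  Consider round $k$, with $g$ and $I_B$ as in the proof of
  Lemma~\ref{lem:step}. By induction, $I_{B_1},\ldots,I_{B_r}$ tile
  $[0,\infty)$; in particular $0\in I_{B_1}$. Let $z(t)$ be the
  solution of $P_k(u)$. Then $B_1$ is optimal for $P_k(u)$ if and only
  if $t=0$, and $B_j\cup\{k\}$ is optimal if and only if $t\in I_{B_j}$
  and $g(t)=u$. So after step~1, the entries of $L$ are optimal
  precisely for $u$ in the respective intervals
  \[
  (-\infty,g(0)],\quad g(I_{B_1}),\quad\ldots,\quad g(I_{B_r}),
  \]
  which tile $\R$. If $c_k>0$, step~3 deletes exactly the entries whose
  intervals lie in $(-\infty,0)$. The other intervals, intersected with
  $[0,\infty)$ and divided by $c_k$, form the claimed tiling. The case
  $c_k<0$ is the mirror image. If $c_k=0$, the one entry kept is
  optimal for $P_k(0)$, and its set is all of $[0,\infty)$. This proves
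  the claim.

  The list starts with one entry, gains one per round and is never
  empty, so at most $n$ tests fail. At most one test per round
  succeeds. If one succeeds in round $n$, then at least two entries are
  left at that moment, so at most $n-1$ tests have failed. In either
  case there are at most $2n-1$ tests.
\end{proof}

Principal submatrices inherit the Hessenberg or tridiagonal form, so a
test takes $O(n^2)$ or $O(n)$ arithmetic operations, respectively. The
totals are $O(n^3)$ and $O(n^2)$, compared with the $O(n^5)$ stated
in~\cite{GS}. For symmetric positive definite tridiagonal matrices, an
$O(n^2)$ bound was obtained by Pang and Han~\cite{PH}.

A deterministic algorithm that sees $q$ only through the yes/no answers
of basis tests needs at least $n$ of them in the worst case. Indeed,
when $M$ is the identity, each of the $2^n$ bases is the only optimal
one for some $q\in\{-1,1\}^n$.

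\section{A tridiagonal example}
We run the list procedure on the instance from~\cite[Section~6]{GS},
where $q=(1,1,-1,1)^T$ and
\[
M=\left(\begin{array}{rrrr}
36&-81&0&0\\ 147&16&-74&0\\ 0&114&28&171\\ 0&0&-33&72
\end{array}\right).
\]
Writing $23$ for $\{2,3\}$, and so on, the rounds are as follows.
\begin{center}
\begin{tabular}{cll}
$k$ & $L$ after step 2 & tests\\ \hline
1 & $(\emptyset,1)$ & $\emptyset$ passes\\
2 & $(\emptyset,2,12)$ & $\emptyset$ passes\\
3 & $(123,23,3,\emptyset)$ & $123$ fails, $23$ passes\\
4 & $(23,234,34,4)$ & $23$ passes
\end{tabular}
\end{center}
The basis $\{2,3\}$ yields $z=(0,23,65,0)^T/4442$ and
$w=(2579,0,0,2297)^T/4442$.

\section{Larger bandwidth}
With two nonzero diagonals above the main one, fixing $z_k$ changes two
entries of the preceding right-hand side. Property ($*$) then fails,
and one parameter no longer carries the induction. Our argument
therefore does not answer the question of~\cite{GS} about P-matrices of
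fixed bandwidth.

\end{document}
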